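# A Least-Squares Proof of the Relation Between MPECs and Minimization in Abs-Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hegerhorst-Schultchen, Kirches and Steinbach associate a Mathematical Program with Equilibrium Constraints (MPEC) with the unconstrained minimization of a function in abs-normal form with $\mathcal C^1$ data. They show that this MPEC always satisfies MPEC-ACQ, and that the kink qualification LIKQ is equivalent to MPEC-LICQ. They also show that local minimizers give M-stationary points, which are strongly stationary under LIKQ. We give a short, self-contained proof of these results. The M-stationary multipliers are read off from the residual of a single least-squares problem. The same argument proves M-stationarity of local minimizers of general finite-dimensional MPECs under MPEC-GCQ. One auxiliary claim of their 2018 preprint, that MFCQ for all branch problems implies MPEC-MFCQ, is false, and we give a counterexample.

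**Keywords:** Abs-normal form, MPECs, M-stationarity, Farkas' lemma, kink qualifications

**AMS Subject Classification:** 90C30, 90C33, 90C46

## 1 Introduction

Many non-smooth objectives are built from smooth functions and finitely many absolute values. The abs-normal form [6, 7] records the arguments of these absolute values as extra variables. Splitting each of them into its positive and negative part turns the minimization problem into an MPEC. Hegerhorst-Schultchen, Kirches and Steinbach [9] compared constraint qualifications and stationarity for the two formulations, and later extended the comparison to constrained problems [10, 11]. Their central conclusion is that every unconstrained local minimizer gives an M-stationary point, and a strongly stationary point under LIKQ.

The proof in [9] verifies MPEC-ACQ and then cites the theorem that this qualification implies M-stationarity of minimizers. That theorem contains most of the difficulty. Its early proofs [14, 4, 5] use limiting normal cones together with error bounds or calmness for polyhedral systems. Kanzow and Schwartz [12] gave an elementary proof under other constraint qualifications, by a sequence of penalty problems. The simplest proof of the full theorem known to us is Harder's [8]. He applies Farkas' lemma on every branch and forms the convex hull of the resulting multipliers. He then takes a point of least norm in the part of this hull belonging to each branch. An exchange argument shows that the longest of these points is M-stationary.

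**Notation.** We write $[t]^\pm:=\max(\pm t,0)$, componentwise for vectors, and $[M]_{\mathcal S}$ for the rows of $M$ with indices in $\mathcal S$. The symbol $\partial_i$ denotes the derivative in the $i$-th argument, and $\|\cdot\|$ is the Euclidean norm. A *finitely generated cone* is the set of nonnegative combinations of finitely many vectors.

**Definition 1** (Abs-Normal Form)**.** Let $D\subseteq\mathbb R^n$ be open, and let $f\colon D\times\mathbb R^s_{\ge0}\to\mathbb R$ and $F\colon D\times\mathbb R^s_{\ge0}\to\mathbb R^s$ be $\mathcal C^1$, with $\partial_2F$ strictly lower triangular everywhere. The recursion
$$z_i(x)=F_i(x,|z_1(x)|,\dots,|z_{i-1}(x)|),\qquad i=1,\dots,s,$$
defines a continuous map $z$ on $D$. The function $\phi(x):=f(x,|z(x)|)$ is said to be in *abs-normal form*.

**Definition 2** (Signatures)**.** Fix $\hat x\in D$ and put
$$\hat z:=z(\hat x),\quad \hat\sigma:=\operatorname{sign}\hat z,\quad \alpha:=\{i:\hat z_i=0\},\quad Z:=\partial_1F(\hat x,|\hat z|),\quad L:=\partial_2F(\hat x,|\hat z|).$$
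For $\sigma\in\{-1,0,1\}^s$ and $\Sigma:=\operatorname{diag}(\sigma)$, the matrix $I-L\Sigma$ is unit lower triangular, and we set $J_\sigma:=(I-L\Sigma)^{-1}Z$. A *branch* is a vector $\sigma\in\{-1,1\}^s$ that agrees with $\hat\sigma$ outside $\alpha$.

**Definition 3** (Kink Qualifications [7, 13])**.** *LIKQ* holds at $\hat x$ if $[J_{\hat\sigma}]_\alpha$ has full row rank. *MFKQ* holds at $\hat x$ if, for each branch $\sigma$, either $[\Sigma J_\sigma]_\alpha\,\xi>0$ is solvable or $[\Sigma J_\sigma]_\alpha\,\xi\ge0$ forces $\xi=0$.

**Contributions.** Theorem 12 collects Lemmas 15, 17 and 18 and Propositions 19 and 20 of [9], and we prove it from first principles. Two steps are simpler than before.

* M-stationarity comes from one least-squares problem over the non-convex complementarity cone (Lemma 8). No branch multipliers have to be constructed or combined, and no error bound or limit of multipliers is needed. We use only that finitely generated cones are closed. This is also the starting point of the usual projection proof of Farkas' lemma, so the whole argument is about as long as that one ingredient of [8].
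* MPEC-ACQ comes from one induction over the switching variables (Lemma 16), without the implicit function theorem or the four-case limit analysis of [9].

Example 15 shows that Lemma 16 of [9] is false. The other results do not depend on it.

Several ideas are borrowed. Proving the classical Farkas lemma from a least-squares residual is well known; see Dax [2]. Our observation is that this proof needs no convexity, and that on the complementarity cone it yields exactly M-stationarity. The closest precedent we know is that of Benko and Gfrerer [1]. They compute M-stationary multipliers from an auxiliary quadratic program with disjunctive constraints, within a theory based on metric subregularity. Multiplier signs are also read off from an auxiliary minimizer in [12]. Our induction follows Griewank's piecewise linearization [6]. The rank computation in Lemma 13 and the reduction in Lemma 14 are essentially those of [9], and the passage to strong stationarity is standard.

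**Structure.** Section 2 proves the stationarity conditions for MPECs, and Section 3 applies them to the abs-normal form. Section 4 treats additional constraints, and Section 5 concludes. Appendix A proves the closedness fact, and Appendix B explains how we read the definitions of [9].

## 2 Stationarity for MPECs

**Definition 4** (MPEC and Index Sets)**.** For $\mathcal C^1$ functions $\psi$ and $c$ of $w=(y,u,v)\in D\times\mathbb R^s_{\ge0}\times\mathbb R^s_{\ge0}$, consider
$$\min_w\ \psi(w)\quad\text{s.t.}\quad c(w)=0,\quad 0\le u\perp v\ge0. \tag{1}$$
At a feasible point $\hat w=(\hat y,\hat u,\hat v)$ put $g:=\nabla\psi(\hat w)$, $A:=c'(\hat w)$, and
$$\mathcal U_+:=\{i:\hat u_i>0\},\qquad \mathcal V_+:=\{i:\hat v_i>0\},\qquad \mathcal D:=\{i:\hat u_i=\hat v_i=0\}.$$
The *free coordinates* are all $y_j$, the $u_i$ with $i\in\mathcal U_+$, and the $v_i$ with $i\in\mathcal V_+$.

**Definition 5** (Cones)**.** Let $C$ be the set of all $d=(d_y,d_u,d_v)$ with
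$$d_{v,i}=0\ \ (i\in\mathcal U_+),\qquad d_{u,i}=0\ \ (i\in\mathcal V_+),\qquad 0\le d_{u,i}\perp d_{v,i}\ge0\ \ (i\in\mathcal D). \tag{2}$$
The *MPEC-linearized cone* is $\mathcal T^{\rm lin}:=C\cap\ker A$. The *tangent cone* $\mathcal T$ consists of the limits of $(w^k-\hat w)/t_k$ with $w^k$ feasible and $t_k\searrow0$.

Choosing, for each $i\in\mathcal D$, which member of the pair must vanish writes $C$ as a finite union of finitely generated cones. Every feasible $w$ near $\hat w$ has $w-\hat w\in C$, so expanding $c$ to first order gives $\mathcal T\subseteq\mathcal T^{\rm lin}$.

**Definition 6** (Constraint Qualifications)**.** *MPEC-ACQ* means $\mathcal T=\mathcal T^{\rm lin}$ [3]. *MPEC-LICQ* means that the columns of $A$ belonging to free coordinates form a matrix of full row rank.

MPEC-LICQ and *MPEC-MFCQ* are LICQ and MFCQ for the tightened NLP, in which all non-free coordinates are fixed at zero. That NLP has no active inequality, so the two conditions coincide for (1).

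**Definition 7** (Stationarity)**.** Suppose that, for some $\lambda$, the vector
$$\mu=(\mu_y,\mu_u,\mu_v):=g-A^T\lambda$$
vanishes in all free coordinates. Then $\hat w$ is *M-stationary* if for each $i\in\mathcal D$
$$\mu_{u,i}\,\mu_{v,i}=0\quad\text{or}\quad \mu_{u,i},\,\mu_{v,i}>0. \tag{3}$$
It is *strongly stationary* if $\mu_{u,i},\mu_{v,i}\ge0$ for each $i\in\mathcal D$.

At a local minimizer, first-order expansion of $\psi$ gives $g^Td\ge0$ on $\mathcal T$. Under MPEC-ACQ this reads
$$g^Td\ge0\qquad\text{for all } d\in C\cap\ker A. \tag{4}$$
The next lemma turns (4) into multipliers.

**Lemma 8** (Farkas' Lemma without Convexity)**.** *Let $C\subseteq\mathbb R^N$ be any nonempty finite union of finitely generated cones, and let $g\in\mathbb R^N$ and $A\in\mathbb R^{m\times N}$ satisfy (4). Then there are $d^*\in C$ and $\lambda\in\mathbb R^m$ such that $\mu:=g-A^T\lambda$ satisfies*
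$$\mu^Te\ge0\qquad\text{whenever } d^*+te\in C \text{ for all small } t>0. \tag{5}$$

*Proof.* The set $\{(g^Td,Ad):d\in C\}$ is a finite union of finitely generated cones, hence closed (Appendix A). By (4) it does not contain $(-1,0)$. So the squared distance
$$q(d):=(1+g^Td)^2+\|Ad\|^2$$
attains a positive minimum over $C$, say at $d^*$. Put $\rho:=1+g^Td^*$. Since $C$ is a cone, the derivative of $t\mapsto q(td^*)$ vanishes at $t=1$. This says $\rho(\rho-1)+\|Ad^*\|^2=0$, that is,
$$\rho=q(d^*)>0.$$
With $\lambda:=-Ad^*/\rho$ we have $\nabla q(d^*)=2\rho\mu$, and (5) follows from the minimality of $d^*$. □

**Proposition 9** (M-Stationarity)**.** *A feasible point of (1) that satisfies (4) is M-stationary.*

*Proof.* Apply Lemma 8 and use (5) with signed unit vectors $e$. A free coordinate of $d^*$ can move both ways within $C$, so $\mu$ vanishes there. Let $i\in\mathcal D$. If one of $d^*_{u,i},d^*_{v,i}$ is positive, it can move both ways, so $\mu_{u,i}\mu_{v,i}=0$. If both are zero, either one can be increased, so $\mu_{u,i},\mu_{v,i}\ge0$. In both cases (3) holds. □

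**Proposition 10** (Strong Stationarity)**.** *A feasible point of (1) that satisfies (4) and MPEC-LICQ is strongly stationary.*

*Proof.* Take $\mu$ from Proposition 9, and let $e$ be the unit vector of $u_i$ or of $v_i$, where $i\in\mathcal D$. By MPEC-LICQ there is a vector $p$, supported on the free coordinates, with $A(e+p)=0$. Since $e+p\in C$, condition (4) gives $0\le g^T(e+p)=\mu^T(e+p)=\mu^Te$. □

## 3 The Counterpart MPEC of an Abs-Normal Form

**Definition 11** (Counterpart MPEC [9])**.** The *counterpart MPEC* of $\min_{x\in D}\phi(x)$ is (1) with
$$\psi(w)=f(y,u+v),\qquad c(w)=u-v-F(y,u+v). \tag{6}$$
The *lift* of $x\in D$ is $\Lambda(x):=(x,[z(x)]^+,[z(x)]^-)$.

At $\hat w=\Lambda(\hat x)$, the sets $\mathcal U_+$, $\mathcal V_+$ and $\mathcal D=\alpha$ consist of the indices with $\hat\sigma_i=1$, $-1$ and $0$, respectively, and
$$Ad=d_u-d_v-Zd_y-L(d_u+d_v). \tag{7}$$
The *branch problem* for a branch $\sigma$ replaces complementarity by $u_i\ge0=v_i$ where $\sigma_i=1$, and by $v_i\ge0=u_i$ where $\sigma_i=-1$. As usual, MFCQ for this smooth problem asks for linearly independent equality gradients and for a direction in their common kernel that strictly increases all active inequalities.

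**Theorem 12** (Abs-Normal Form and Counterpart MPEC [9])**.** *Let $\phi$ be as in Definition 1, let $\hat x\in D$, and let $\hat w=\Lambda(\hat x)$.*

*(a) $\hat x$ is a local minimizer of $\phi$ if and only if $\hat w$ is a local minimizer of the counterpart MPEC.*

*(b) LIKQ at $\hat x$, MPEC-LICQ at $\hat w$ and MPEC-MFCQ at $\hat w$ are equivalent. They imply MFCQ for all branch problems, which in turn implies MFKQ.*

*(c) MPEC-ACQ holds at $\hat w$.*

*(d) If $\hat x$ is a local minimizer of $\phi$, then $\hat w$ is M-stationary. If LIKQ holds as well, then $\hat w$ is strongly stationary.*

We begin with the constraint qualifications.

**Lemma 13** (LIKQ and MPEC-LICQ)**.** *LIKQ holds at $\hat x$ if and only if MPEC-LICQ holds at $\hat w$.*

*Proof.* Let $B:=I-L\operatorname{diag}(\hat\sigma)$. By (7), the free columns of $A$ are, up to sign, the columns of $Z$ and the columns of $B$ with index outside $\alpha$. Multiplication by $B^{-1}$ turns them into the columns of $J_{\hat\sigma}$ and the unit vectors with index outside $\alpha$. These span $\mathbb R^s$ exactly when $[J_{\hat\sigma}]_\alpha$ has full row rank. □

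**Lemma 14** (MFCQ for Branch Problems)**.** *The branch problem for $\sigma$ satisfies MFCQ at $\hat w$ if and only if $[\Sigma J_\sigma]_\alpha\,d_y>0$ is solvable. This is the case under MPEC-LICQ.*

*Proof.* The directions that respect the equations $u_i=0$ or $v_i=0$ of the branch are parametrized by $d_y$ and $\zeta:=d_u-d_v$, with $d_u+d_v=\Sigma\zeta$. On them, $Ad=(I-L\Sigma)\zeta-Zd_y$. This map is onto, so the equality gradients are independent, and its kernel is given by $\zeta=J_\sigma d_y$. The active inequalities increase strictly if and only if $[\Sigma\zeta]_\alpha>0$. This proves the equivalence.

Under MPEC-LICQ, give $d$ the value $1$ in the coordinates of the active inequalities and $0$ in the other non-free coordinates. Solving $Ad=0$ for the free coordinates yields the required direction. □

Lemma 16 of [9] asserts conversely that MFCQ for all branch problems implies MPEC-MFCQ. This is not so.

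**Example 15** (Branch MFCQ without MPEC-MFCQ)**.** Let $n=2$, $s=3$, $\hat x=0$, and
$$z_1=x_1,\qquad z_2=x_2,\qquad z_3=|z_1|-|z_2|.$$
Three switching variables are active in dimension two, so LIKQ fails. By Lemma 13, MPEC-MFCQ fails too. For any branch $\sigma$, however, $d_y=(2\sigma_1,(2-\sigma_3)\sigma_2)$ gives $\Sigma J_\sigma d_y=(2,\,2-\sigma_3,\,1)>0$. By Lemma 14, all eight branch problems satisfy MFCQ.

The next lemma shows that every linearized direction is the initial velocity of a lifted ray.

**Lemma 16** (Linearized Directions Are Tangent)**.** *If $d\in\mathcal T^{\rm lin}$, then $\Lambda(\hat x+td_y)=\hat w+td+o(t)$ as $t\searrow0$.*

*Proof.* The expansion is exact in the $y$-component. Suppose it holds for the pairs $(u_j,v_j)$ with $j<i$. Since $F_i$ depends only on $y$ and these pairs, differentiability of $F_i$ and $Ad=0$ give
$$\begin{aligned}
z_i(\hat x+td_y)&=\hat z_i+t\,[Zd_y+L(d_u+d_v)]_i+o(t)\\
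&=(\hat u_i+td_{u,i})-(\hat v_i+td_{v,i})+o(t).
\end{aligned}$$
Because $d\in C$, the two terms in parentheses are nonnegative and complementary for small $t$. They are therefore the positive and the negative part of their difference. Applying the Lipschitz maps $[\,\cdot\,]^\pm$ gives the expansion for the pair $(u_i,v_i)$. □

*Proof of Theorem 12.* The condition $0\le u\perp v\ge0$ says that $(u,v)=([u-v]^+,[u-v]^-)$, and then $u+v=|u-v|$. Hence $\Lambda$ is a homeomorphism from $D$ onto the feasible set, with inverse $w\mapsto y$, and $\psi\circ\Lambda=\phi$. This proves (a).

Part (b) follows from Lemmas 13 and 14 and the remark after Definition 6. Lemma 16 gives $\mathcal T^{\rm lin}\subseteq\mathcal T$, which proves (c).

At a local minimizer, (a) and (c) give (4). Proposition 9 then yields M-stationarity. Under LIKQ, Lemma 13 and Proposition 10 yield strong stationarity. □

**Remark 17** (The Converse Direction)**.** Forward substitution in (7) extends each $d_y\in\mathbb R^n$ to a unique $d\in\mathcal T^{\rm lin}$. By Lemma 16, the directional derivative of $\phi$ is $\phi'(\hat x;d_y)=g^Td$. So (4) says that $\phi'(\hat x;\cdot)\ge0$. Strong stationarity implies (4), because then $g^Td=\mu^Td\ge0$ on $\mathcal T^{\rm lin}$. Under LIKQ, strong stationarity of $\hat w$ is thus equivalent to $\phi'(\hat x;\cdot)\ge0$. As in smooth optimization, this does not imply minimality.

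## 4 Constrained Problems

As observed in [9], adding equality and inequality constraints in $(x,|z|)$ leaves the correspondence intact. One substitutes $u+v$ for $|z|$, and $\Lambda$ restricts to a homeomorphism of the feasible sets. In the other direction, $0\le u\perp v\ge0$ is equivalent to the abs-normal system $z=u-v$, $u+v-|z|=0$.

MPEC-ACQ is no longer automatic for such problems, but Lemma 8 still applies. We show this for the general program
$$\min_y\ \psi(y)\quad\text{s.t.}\quad c_{\mathcal E}(y)=0,\quad c_{\mathcal I}(y)\ge0,\quad 0\le G(y)\perp H(y)\ge0 \tag{8}$$
with differentiable data, which is the setting of [8].

Let $\hat y$ be feasible, and let $c_{\mathcal A}$ collect the active components of $c_{\mathcal I}$. Form the index sets and the cone $C$ from $(\hat u,\hat v)=(G(\hat y),H(\hat y))$. With all derivatives taken at $\hat y$, the linearized cone is
$$\mathcal T^{\rm lin}=\{d_y:\ c_{\mathcal E}'d_y=0,\ \ c_{\mathcal A}'d_y\ge0,\ \ (d_y,G'd_y,H'd_y)\in C\}.$$
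*MPEC-GCQ* means that every linear form which is nonnegative on the tangent cone is nonnegative on $\mathcal T^{\rm lin}$.

**Proposition 18** (M-Stationarity under MPEC-GCQ [4, 5])**.** *If a local minimizer $\hat y$ of (8) satisfies MPEC-GCQ, then there are multipliers with*
$$\nabla\psi=(c_{\mathcal E}')^T\lambda_{\mathcal E}+(G')^T\mu_u+(H')^T\mu_v+(c_{\mathcal A}')^T\lambda_{\mathcal A},\qquad\lambda_{\mathcal A}\ge0,$$
*such that $\mu_u$ vanishes on $\mathcal U_+$, $\mu_v$ vanishes on $\mathcal V_+$, and (3) holds on $\mathcal D$.*

*Proof.* By minimality and MPEC-GCQ, $\nabla\psi^Td_y\ge0$ on $\mathcal T^{\rm lin}$. So Lemma 8 applies to the cone $C\times\mathbb R^{|\mathcal A|}_{\ge0}$, the vector $(\nabla\psi,0,0,0)$ and the linear map
$$(d_y,d_u,d_v,r)\mapsto(c_{\mathcal E}'d_y,\ G'd_y-d_u,\ H'd_y-d_v,\ c_{\mathcal A}'d_y-r).$$
Write its multiplier as $\lambda=(\lambda_{\mathcal E},\mu_u,\mu_v,\lambda_{\mathcal A})$. The last three blocks of $\mu$ are then $\mu_u$, $\mu_v$ and $\lambda_{\mathcal A}$, and the first block is the difference of the two sides of the claimed equation. Each coordinate of $r$ can be increased, so (5) gives $\lambda_{\mathcal A}\ge0$. The remaining conditions follow from (5) exactly as in Proposition 9. □

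## 5 Conclusion

The stationarity results for unconstrained minimization in abs-normal form rest on two facts. Triangularity makes every linearized direction tangent. If no such direction is a descent direction, one nearest-point problem produces M-stationary multipliers. The second fact does not use the abs-normal structure and covers general finite-dimensional MPECs under MPEC-GCQ. The nearest-point problem is non-convex and serves here only as an existence argument.

## A Finitely Generated Cones Are Closed

We recall the classical argument. Write a point of the cone as a nonnegative combination of as few generators as possible. These generators are linearly independent, since otherwise subtracting a suitable multiple of a linear relation would remove one of them and keep the coefficients nonnegative. The cone is therefore a finite union of images of orthants under injective linear maps, and each such image is closed.

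## B On the Definitions

Three notions appear in [9] in more than one form. In each case we use the standard one, and the other form would make the corresponding result false.

**MPEC-ACQ.** We use the cones of [3] and [11]. Definition 6 of [9] refers instead to the tightened NLP, although the proof of Lemma 18 there works with the cones of the MPEC. For $z=x^2$ at $\hat x=0$, the tightened NLP violates Abadie's condition. The linearized cone displayed in that proof also restricts the signs of the free $u_i$ and $v_i$. These restrictions must be dropped, because for $z=x$ at $\hat x=1$ the direction $(-1,-1,0)$ is tangent.

**Strong stationarity.** We use the multiplier conditions of Proposition 8 of [9], as does the proof of Proposition 19 there. Definition 7 of [9] asks for minimality in the relaxed NLP, where $u_iv_i=0$ is omitted for $i\in\mathcal D$. For $z=x$ and $f=x^2-\tfrac12|z|^2$, the origin is a minimizer satisfying LIKQ. Yet the relaxed objective equals $-2t^2$ at the feasible points $(y,u,v)=(0,t,t)$, $t>0$.

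**MFKQ.** We use the Jacobian $J_\sigma$ of the branch under consideration, in agreement with formula (3) of [9]. The proof of Lemma 17 there writes $J_{\hat\sigma}$ for all branches. With that matrix in the definition, Example 15 would violate MFKQ although all of its branch problems satisfy MFCQ.
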